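\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{obs}[thm]{Remark}
\newtheorem{prob}{Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathfrak{S}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Indefinite least squares with several quadratic constraints and Sard's theorem for quadratic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normal equation of an indefinite least squares problem with several quadratic constraints describes critical points of a quadratic map from a separable Hilbert space into $\RR^k$. We show that Sard's theorem holds for all such maps if and only if $k\le 2$. For $k\geq3$ the critical values can fill a cube even if the Hessians are compact, contrary to an expectation of Lerario, Rizzi and Tiberio. For $k\ge3$ and commuting Hessians in the Schatten class $\Sp_p$, the theorem holds exactly when $p\le k/(k-2)$. Without commutativity it holds for $p\le k/(k-1)$. Thus the trace class is the largest Schatten class in which it holds for every $k$.
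\end{abstract}

\end{frontmatter}

\section{Introduction}

The study of a quadratically constrained quadratic programming problem usually begins with its Lagrange equations. In finite dimensions this is justified by Sard's theorem. For almost every right-hand side the gradients of the constraints are independent at all feasible points, so multipliers exist, and the equations leave only a null set of candidates for the optimal value, see e.g. \cite{SR}. In a Hilbert space Sard's theorem is no longer available. This paper asks how much of it remains true for the following problem.

\begin{prob}\label{pb}
Let $T,V_1,\dots,V_m$ be bounded operators from a separable Hilbert space $\HH$ into Krein spaces, and let $w,z_1,\dots,z_m$ be vectors of those spaces. For $b\in\RR^m$ consider the objective $[Tx-w,Tx-w]$, subject to
\[
[V_ix-z_i,V_ix-z_i]=b_i,\qquad i=1,\dots,m.
\]
Call a feasible point regular if the gradients of the constraints are independent there, and stationary if it solves the normal equation
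\begin{equation}\label{normal}
\Big(T^\#T+\sum_i\la_iV_i^\#V_i\Big)x=T^\#w+\sum_i\la_iV_i^\#z_i
\end{equation}
for some $\la\in\RR^m$. Decide whether, for almost every $b$, all feasible points are regular and the values of the objective at the stationary points form a null set.
\end{prob}

Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM} studied the minimization problem with one constraint. Their existence theorem and their description of the solutions both rest on \eqref{normal}. With one constraint at most one level $b$ has singular points, and these can be treated by hand \cite[Lemma 3.4 and Theorem 3.5]{GMM}. Problem \ref{pb} arises as soon as this approach is tried with several constraints. Stationary points are also of independent interest, since they replace minimizers in learning with indefinite kernels \cite{Ong}.

Both questions in Problem \ref{pb} ask whether a quadratic map $F:\HH\to\RR^k$ has the \emph{Sard property}, i.e. whether its critical values form a Lebesgue null set. Here $k=m$ for the first question and $k=m+1$ for the second. Smale's theorem \cite{Smale} does not apply, because $F$ is not Fredholm. In degree three the property fails: Kupka \cite{Kupka} found a cubic polynomial on $\ell^2$ with an interval of critical values. Yomdin \cite{Yomdin} and Lerario, Rizzi and Tiberio \cite{LRT} recovered it under exponentially fast finite dimensional approximation. The counterexamples in \cite{LRT} require degree at least three. In \cite[Remark 3]{LRT} the authors single out degree two, and state the expectation that every quadratic map with weakly continuous differential has the Sard property. That class contains the quadratic maps with compact Hessians.

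We show that this expectation fails for every $k\geq3$, and we find the exact limits of the property in three respects (Theorem \ref{main}):
\begin{enumerate}[label=\roman*)]
\item it holds for all quadratic maps into $\RR^k$ if and only if $k\le2$;
\item for $k\geq 3$, it holds for all maps with commuting Hessians in the Schatten class $\Sp_p$ if and only if $p\le k/(k-2)$;
\item it holds for all $k$ and all maps with Hessians in $\Sp_p$ if and only if $p\le1$.
\end{enumerate}
For a fixed $k\ge3$ and noncommuting Hessians we prove the property when $p\le k/(k-1)$, and we leave the range $k/(k-1)<p\le k/(k-2)$ undecided. The counterexamples concern singular and stationary points. We do not claim that minimizers fail to satisfy \eqref{normal}.

\medskip

Section \ref{s2} fixes the notation. Section \ref{s3} derives an identity relating any two solutions of the normal equation, and uses it to settle the case $k\le2$.

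Section \ref{s4} contains the sufficient conditions. Each solution of the normal equation gives a segment in a cap of a convex body, whose size is controlled by trace norms. We count these segments by the cap covering method that Ewald, Larman and Rogers \cite{ELR} used for segments on convex surfaces, see also \cite{FPR}.

Section \ref{s5} constructs the counterexamples. Stationary values correspond to tangent planes of the dual function, and we choose the poles of this function so that its tangent planes fill an open set. A $C^1$ function of two variables with that property was found by Buczolich \cite{Buc}. Here the function has to come from a quadratic map, with as few poles as possible.

Section \ref{s6} applies the results to Problem \ref{pb}. It also shows that, with two constraints, the stationary values can have positive measure even when the operator pencil contains a positive definite operator, as in \cite{GMM}.

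\section{Preliminaries}\label{s2}

Throughout, $\HH$ is a separable real Hilbert space. A complex space is regarded as a real one, with inner product $\real\PI{\cdot}{\cdot}$. The range of an operator $A$ is $R(A)$. We write $|\cdot|$ for the Euclidean norm and $\vol$ for Lebesgue outer measure.

\subsection{Quadratic maps}

A \emph{quadratic map} $F=(F_0,\dots,F_m):\HH\to\RR^k$, $k=m+1$, has components
\[
F_i(x)=\PI{A_ix}{x}+2\PI{a_i}{x}+\alpha_i,
\]
with $A_i$ bounded and selfadjoint. Ignoring a factor $2$, we call the $A_i$ the \emph{Hessians} of $F$. A point $x$ is \emph{critical} if $\Lambda\cdot DF(x)=0$ for some nonzero $\Lambda\in\RR^k$, called a \emph{critical covector}. The set of critical values is $\CV(F)$.

We also write $F=(f,g)$, with $f=F_0$. A pair $(x,\la)\in\HH\times\RR^m$ is \emph{stationary} if $D(f+\la\cdot g)(x)=0$, and $\Sigma(F)$ is the set of values $F(x)$ at stationary pairs. Clearly
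\begin{equation}\label{incl}
\Sigma(F)\subseteq\CV(F)\subseteq\Sigma(F)\cup\big(\RR\times\CV(g)\big).
\end{equation}
Let $\Sigma_1(F)$ be the part of $\Sigma(F)$ given by pairs with $\|x\|\le1$ and $\la\in[-1,1]^m$. To prove that $\Sigma(F)$ is null it suffices to prove that $\Sigma_1$ is null for each of the maps $x\mapsto(f(nx),n\,g(nx))$, $n\in\mathbb N$. All our hypotheses are invariant under these rescalings.

For the functions in Problem \ref{pb} the Hessians are $T^\#T$ and $V_i^\#V_i$, where $\#$ denotes the Krein space adjoint, and stationarity is equation \eqref{normal}. Conversely, every quadratic function vanishing at $0$ has this form. Indeed, endow $\HH\oplus\HH$ with the Krein space structure $[(u,v),(u,v)]=\real\PI uv$, and take $Tx=(x,Ax)$ and $w=(0,-2a)$.

Our examples are real. Complexifying the operators adds the terms $\PI{A_iy}{y}$ in the imaginary part $y$ of the variable. This preserves critical points and stationary pairs, so the examples also exist over $\mathbb C$.

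\subsection{Schatten classes and convex sets}

A compact selfadjoint operator $A$ with eigenvalues $s_n$ belongs to $\Sp_p$ if $\sum|s_n|^p<\infty$. Its trace norm is $\|A\|_1=\sum|s_n|$. Let $A^\ep$ be obtained from $A$ by replacing the eigenvalues with $|s_n|\le\ep$ by zero. If $A\in\Sp_p$ with $p>1$, then
\begin{equation}\label{trunc}
\|A-A^\ep\|\le\ep,\qquad \ep\dim R(A^\ep)\le\|A^\ep\|_1=o(\ep^{1-p})\quad\text{as }\ep\to0.
\end{equation}
The last relation follows by dominated convergence, because $\ep^{p-1}|s_n|\le|s_n|^p$ when $|s_n|>\ep$.

We also use the Rogers--Shephard inequality \cite{RS}: $\vol(C-C)\le\binom{2k}{k}\vol C$ for every compact convex set $C\subseteq\RR^k$.

\section{The normal equation}\label{s3}

On $\RR\oplus\HH$ put $\wh x=(1,x)$, let $\Pi_0$ be the projection onto the first summand, and define
\[
\wh A_i=\begin{pmatrix}\alpha_i&a_i^*\\ a_i&A_i\end{pmatrix},\qquad
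M_{\la,\sigma}=\wh A_0+\sum_{i=1}^m\la_i\wh A_i-\sigma\Pi_0 .
\]
Then $\PI{M_{\la,\sigma}\wh x}{\wh x}=f(x)+\la\cdot g(x)-\sigma$. Moreover, $M_{\la,\sigma}\wh x=0$ if and only if $(x,\la)$ is stationary and $\sigma=f(x)+\la\cdot g(x)$. We call this $\sigma$ the \emph{dual value} of the pair. Set $g(x,y)=(\PI{\wh A_i\wh x}{\wh y})_{i=1}^m$, so that $g(x,x)=g(x)$.

The next lemma is a finite difference form of the Hellmann--Feynman formula, cf. \cite{Howland}.

\begin{lema}\label{HF}
If $(x,\la)$ and $(y,\mu)$ are stationary pairs with dual values $\sigma$ and $\sigma'$, then
\[
\sigma-\sigma'=(\la-\mu)\cdot g(x,y).
\]
\end{lema}

\begin{proof}
Since $M_{\la,\sigma}\wh x=0$ and $M_{\mu,\sigma'}\wh y=0$, selfadjointness gives $\PI{(M_{\la,\sigma}-M_{\mu,\sigma'})\wh x}{\wh y}=0$.
\end{proof}

\begin{thm}\label{two}
Every quadratic map $F:\HH\to\RR^k$ with $k\le2$ has the Sard property.
\end{thm}

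\begin{proof}
If $k=1$, Lemma \ref{HF} with $m=0$ shows that there is at most one critical value. Let $k=2$. By \eqref{incl} it suffices to prove that $\Sigma_1(F)$ is null, so we consider only stationary pairs with $\|x\|\le1$.

By Lemma \ref{HF} the dual value of such a pair is a Lipschitz function of its multiplier. Extend it to a Lipschitz function $\phi:\RR\to\RR$. For each $U$ in a countable base of $\HH$, let $N_U$ be the set of multipliers of the pairs with $x\in U$. Let $Z$ consist of the points where $\phi$ is not differentiable, together with the isolated points of all the sets $N_U$. Then $Z$ is null.

If $(x,\la)$ is stationary and $\la\notin Z$, there are stationary pairs $(x_n,\la_n)\to(x,\la)$ with $\la_n\neq\la$. By Lemma \ref{HF}, $\phi'(\la)=\lim g(x,x_n)=g(x)$. Hence all the points $(\la,g(x))$ lie in the union of $Z\times\RR$ and the graph of $\phi'$, which is null in $\RR^2$. The locally Lipschitz map $(\la,b)\mapsto(\phi(\la)-\la b,b)$ preserves null sets, and it sends $(\la,g(x))$ to $F(x)$.
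\end{proof}

\begin{obs}
Separability is needed. On $\ell^2([0,1])$ every multiple of a basis vector is critical for $x\mapsto(\|x\|^2,\sum_t t\,x_t^2)$, and the critical values fill a sector.
\end{obs}

\section{Sufficient conditions for the Sard property}\label{s4}

Let $m\ge1$ and $t>0$. A triple $(x,\la,\sigma)$ is \emph{$t$-stationary} if $\|x\|\le1$, $\la\in[-1,1]^m$ and $\|M_{\la,\sigma}\wh x\|\le t$. We first show that the corresponding values of $F$ lie in thin plates of controlled total area.

\begin{lema}\label{caps}
Assume that $\dim\HH<\infty$, that $\|\wh A_i\|_1\le\tau$ for $i=1,\dots,m$, and that $0<t\le\tau$. There are finitely many points $(\la^j,\sigma^j)\in[-1,1]^m\times\RR$ and compact sets $Y_j\subseteq\RR^m$, with
\[
\sum_j\vol Y_j\le c_m\tau^m,
\]
such that every $t$-stationary triple $(x,\la,\sigma)$ satisfies, for some $j$:
\begin{enumerate}[label=\roman*)]
\item $|\la-\la^j|\le4\sqrt{t/\tau}$;
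\item $|f(x)+\la^j\cdot g(x)-\sigma^j|\le60t$;
\item $Y_j$ contains the closed ball with center $g(x)$ and radius $4\sqrt{t\tau}$.
\end{enumerate}
The constant $c_m$ depends only on $m$.
\end{lema}

\begin{proof}
Put $\delta=\sqrt{t/\tau}\le1$ and $\mathcal X=\{X:0\le X\le I\}\times[-2,2]^m$, where $X$ acts on $\RR\oplus\HH$. Define the linear map
\[
\pi(X,u)=\big((\tr\wh A_iX+2\tau u_i)_{i=1}^m,\ \tr\Pi_0X\big).
\]
Then $\pi(\mathcal X)\subseteq[-5\tau,5\tau]^m\times[0,1]$.

For $\xi=(\la,\sigma)\in[-1,1]^m\times\RR$, let $P_\xi$ be the spectral projection of $M_\xi$ for $(-\infty,0)$, and set
\[
D_\xi(X,u)=\tr M_\xi(X-P_\xi)+\tau|u+\la|^2 .
\]
Both terms are convex and nonnegative on $\mathcal X$, and both vanish at $(P_\xi,-\la)$. Expanding, we see that each difference $D_{\xi'}-D_\xi$ is an affine function of $\pi(X,u)$. The \emph{caps}
\[
C_\xi(s)=\pi\big(\{y\in\mathcal X:D_\xi(y)\le s\}\big)
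\]
are compact convex subsets of $\RR^{m+1}$. Dilating about $\pi(P_\xi,-\la)$ and using convexity, we get
\begin{equation}\label{doubling}
\vol C_\xi(56t)\le14^{m+1}\vol C_\xi(4t).
\end{equation}

Let $(x,\xi)$ be a $t$-stationary triple. Let $\Pi$ be the projection onto $\{\wh x\}^\perp$, and put
\[
X_s=\Pi P_\xi\Pi+\tfrac s2\,\wh x\otimes\wh x,\qquad 0\le s\le1 .
\]
Since $1\le\|\wh x\|^2\le2$, we have $0\le X_s\le I$. The operator
\[
M_\xi-\Pi M_\xi\Pi=(I-\Pi)M_\xi+\Pi M_\xi(I-\Pi)
\]
has trace norm at most $2t$. Hence $D_\xi(X_s,-\la)\le3t$, and $D_\xi(X_s,-\la+\eta)\le4t$ for $|\eta|\le\delta$. So $C_\xi(4t)$ contains an oblique cylinder of height $1/2$ over a ball of radius $2\tau\delta$.

Put $y=(X_{1/2},-\la)$, and associate with the triple the set
\[
C'=\tfrac12\big(\pi(y)+C_\xi(4t)\big)\subseteq C_\xi(4t).
\]
These sets lie in $\pi(\mathcal X)$ and their volumes are bounded away from zero. We can therefore choose a finite maximal family of triples whose sets $C'_j$ are pairwise disjoint. Let $\xi_j=(\la^j,\sigma^j)$ be their parameters, and define
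\[
\Delta_j=C_{\xi_j}(56t)-C_{\xi_j}(56t),\qquad Y_j=\{b\in\RR^m:\tfrac12(b,1)\in\Delta_j\}.
\]
The convex set $\Delta_j$ contains the cone with vertex $0$ and base $\frac12(Y_j\times\{1\})$. Thus $\vol Y_j\le(m+1)2^{m+1}\vol\Delta_j$. By the Rogers--Shephard inequality and \eqref{doubling}, $\vol\Delta_j\le\binom{2m+2}{m+1}28^{m+1}\vol C'_j$. Since $\sum_j\vol C_j'\le(10\tau)^m$, the volume bound follows.

Now take any $t$-stationary triple, with $X_s$, $y$ and $C'$ as above. By maximality there are $j$ and $v\in C'\cap C'_j$. Write $D_{\xi_j}-D_\xi=h\circ\pi$, with $h$ affine. Since $v\in C_{\xi_j}(4t)$, we have $h(v)\le4t$. Since $2v-\pi(y)\in C_\xi(4t)$, we have $h(2v-\pi(y))\geq-4t$. Therefore $h(\pi(y))\le12t$, and
\[
D_{\xi_j}(y)\le15t .
\]
In particular $\tau|\la-\la^j|^2\le15t$, which gives i).

The function $s\mapsto\tr M_{\xi_j}(X_s-P_{\xi_j})$ is affine and nonnegative on $[0,1]$, and it is at most $15t$ at $s=1/2$. So its values lie in $[0,30t]$. Its slope is $\frac12\PI{M_{\xi_j}\wh x}{\wh x}$, which gives ii).

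Finally, if $|\eta|\le\delta$ then $D_{\xi_j}(X_s,-\la+\eta)\le30t+\tau(5\delta)^2\le56t$. Hence
\[
\tfrac12\big(g(x)+4\tau\eta,\,1\big)=\pi(X_1,-\la+\eta)-\pi(X_0,-\la)\in\Delta_j,
\]
which gives iii).
\end{proof}

In the next result the Hessian of the objective is an arbitrary bounded selfadjoint operator.

\begin{prop}\label{general}
If $A_1,\dots,A_m\in\Sp_{(m+1)/m}$, then $\Sigma(F)$ is null.
\end{prop}

\begin{proof}
Let $0<\ep\le1/(2m)$, and let $g^\ep$ be obtained from $g$ by replacing each $A_i$ by $A_i^\ep$. Put $t=2m\ep$ and
\[
\tau=1+\max_{1\le i\le m}\big(\|A_i^\ep\|_1+2\|a_i\|+|\alpha_i|\big).
\]
By \eqref{trunc}, $\tau=o(\ep^{-1/m})$.

Let $(\HH_n)$ be an increasing sequence of finite dimensional subspaces with dense union. Apply Lemma \ref{caps} to the restriction of $(f,g^\ep)$ to $\HH_n$, and put
\[
S_n=\bigcup_j\big\{(r,b):b\in Y_j,\ |r+\la^j\cdot b-\sigma^j|\le62t\big\}.
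\]
Then $\vol S_n\le124\,c_mt\tau^m$.

Let $(x,\la)$ be stationary for $F$, with $\|x\|\le1$, $\la\in[-1,1]^m$ and dual value $\sigma$. Let $x_n$ be the projection of $x$ onto $\HH_n$. Replacing $g$ by $g^\ep$ changes $M_{\la,\sigma}\wh x$ by at most $m\ep$ in norm. Hence, for all large $n$, the triple $(x_n,\la,\sigma)$ is $t$-stationary for the restricted map, and
\[
|f(x)-f(x_n)|\le t,\qquad \sum_{i=1}^m|g_i(x)-g_i^\ep(x_n)|\le t\le\sqrt{t\tau}.
\]
By ii) and iii) of Lemma \ref{caps}, $F(x)\in S_n$ for all large $n$. Fatou's lemma gives $\vol\Sigma_1(F)\le124\,c_mt\tau^m$, and this tends to $0$ with $\ep$.
\end{proof}

If the Hessians commute, the small eigenvalues split off as a separate problem. By Lemma \ref{HF}, that problem moves all the points of a plate by almost the same amount, so much thinner plates can be used.

\begin{prop}\label{commuting}
Let $m\geq2$. Assume that $A_0,\dots,A_m$ commute and belong to $\Sp_{(m+1)/(m-1)}$, and that every $a_i$ lies in $R(A_0)+\dots+R(A_m)$. Then $\Sigma(F)$ is null.
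\end{prop}

\begin{proof}
The finite dimensional space $E=\sum_iR(A_i^\ep)$ reduces every $A_i$, and $\|A_i|_{E^\perp}\|\le\ep$. By \eqref{trunc},
\[
\|A_i|_E\|_1\le\|A_i^\ep\|_1+\ep\dim E=o(\ep^{-2/(m-1)}).
\]
Write $x=x'+x''$, with $x'\in E$ and $x''\in E^\perp$. Then $F(x)=F'(x')+F''(x'')$, where $F'=F|_E$ and $F''=(f'',g'')=F|_{E^\perp}-F(0)$. By the range assumption, the component of $a_i$ in $E^\perp$ has norm $O(\ep)$. So there is $c>0$, independent of $\ep$, such that
\begin{equation}\label{tail}
|g''(u,v)|\le c\,\ep\qquad\text{for $u,v$ in the unit ball of $E^\perp$.}
\end{equation}

For small $\ep$, apply Lemma \ref{caps} to $F'$ with $1\le\tau=o(\ep^{-2/(m-1)})$ and $t=c^2\ep^2/\tau$. Thus $c\,\ep=\sqrt{t\tau}$. Let $(x,\la)$ be stationary for $F$, with $\|x\|\le1$ and $\la\in[-1,1]^m$. Then $(x',\la)$ is stationary for $F'$, and $(x'',\la)$ is stationary for $F''$. Assign to $(x,\la)$ an index $j$ given by the lemma for $(x',\la)$. By iii) and \eqref{tail}, $g(x)\in Y_j$.

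For each index $j$ that occurs, fix one pair $(y,\mu)$ assigned to it, and let $\rho^j$ be the dual value of $(y'',\mu)$ for $F''$. If $(x,\la)$ is also assigned to $j$, then $|\la-\mu|\le8\sqrt{t/\tau}$. Lemma \ref{HF} and \eqref{tail} give
\[
|f''(x'')+\la\cdot g''(x'')-\rho^j|\le8t .
\]
Replacing $\la$ by $\la^j$ changes the left-hand side by at most $4t$. Adding ii), we obtain
\[
|f(x)+\la^j\cdot g(x)-\sigma^j-\rho^j|\le72t .
\]
Therefore $\vol\Sigma_1(F)\le144\,c_mt\tau^m=144\,c_mc^2\ep^2\tau^{m-1}$, which tends to $0$ with $\ep$.
\end{proof}

\begin{thm}\label{sufficient}
Let $k\geq3$. A quadratic map $F:\HH\to\RR^k$ has the Sard property in each of the following cases:
\begin{enumerate}[label=\roman*)]
\item its Hessians belong to $\Sp_{k/(k-1)}$;
\item its Hessians commute and belong to $\Sp_{k/(k-2)}$.
\end{enumerate}
\end{thm}

\begin{proof}
We use induction on $k$, starting from Theorem \ref{two}. Both exponents increase when $k$ decreases. Thus i) follows from \eqref{incl} and Proposition \ref{general}.

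For ii), let $W\subseteq\RR^k$ be the span of the critical covectors, and let $\pi_W$ be the projection onto $W$. If $W=\{0\}$ there are no critical points. If $0<\dim W<k$, then $\CV(F)\subseteq\CV(\pi_WF)+W^\perp$, which is null by induction.

Suppose that $W=\RR^k$. A critical covector $\Lambda$ at a point $x$ satisfies $\sum\Lambda_ia_i=-\sum\Lambda_iA_ix$. Hence every $a_i$ lies in $R(A_0)+\dots+R(A_m)$. Each critical point is stationary for some choice of a component of $F$ as the objective, and Proposition \ref{commuting} applies to all $k$ choices.
\end{proof}

\section{Quadratic maps with a cube of critical values}\label{s5}

Fix integers $m\geq2$ and $q\geq3$. Let $J$ be the least positive integer with $J^{m-1}\geq16(3m+1)q^2$, and put
\[
L=8qJ,\qquad K=\tfrac12J^m,\qquad \eta=\tfrac1{4q}.
\]
Then
\begin{equation}\label{param}
(3m+1)\,qL\le K,\qquad\text{and}\qquad \frac{\log L}{\log q}\to\frac{m+1}{m-1}\quad\text{as }q\to\infty .
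\end{equation}

A \emph{digit} is a pair $d=(s,j)$, where $s$ is the midpoint of one of the $2q$ equal subintervals of $[-1,1]$ and $j\in\{0,\dots,J-1\}$. There are $L/4$ digits. Assign to them distinct points $u_d\in\{0,4/L,\dots,1-4/L\}$, and define
\[
I_d=[u_d-\tfrac1L,u_d+\tfrac1L],\qquad \ell_{i,d}(u)=s(u-u_d)+jJ^{i-1}-\tfrac Km,\qquad i=1,\dots,m.
\]

\begin{lema}\label{runge}
For each $i$ there is a finite sum $\psi_i(u)=\sum_lw_{il}/(u-\zeta_{il})$, with real $w_{il}\ne0$ and $\zeta_{il}\in(\frac32,\frac52)$, such that for $r=0,1,2$,
\[
|\psi_i^{(r)}-\ell_{i,d}^{(r)}|\le\eta/2\ \text{ on every }I_d,\qquad |\psi_i^{(r)}(u)|\le\eta/u^2\ \text{ for real $u$ with }|u|\geq3 .
\]
\end{lema}

\begin{proof}
Let $\Omega$ be the union of the disjoint closed discs $|u-u_d|\le3/(2L)$ and the set $\{|u|\geq5/2\}\cup\{\infty\}$. Its complement in the Riemann sphere is connected and contains $2$. Consider the function equal to $(u-2)^2\ell_{i,d}(u)$ near the disc around $u_d$, and to $0$ near the outer set. By Runge's theorem it is a uniform limit on $\Omega$ of polynomials in $1/(u-2)$. By symmetry their coefficients can be taken real.

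Divide such a polynomial by $(u-2)^2$. The result is $P(u)/(u-2)^N$, with $\deg P\le N-2$. It is as close as we wish to $\ell_{i,d}$ on each disc, and it is bounded by an arbitrarily small multiple of $|u|^{-2}$ on the outer set. Now replace $(u-2)^N$ by $\prod_l(u-\zeta_{il})$, with $N$ distinct real points $\zeta_{il}$ close to $2$. This multiplies the function by a factor uniformly close to $1$ on $\Omega$. Partial fractions and Cauchy's estimates finish the proof.
\end{proof}

For $n\ge0$ let $G_n=4L^{-n}\mathbb Z\cap[-1,1]$, and define
\[
\psi_{i,n}(u)=(qL)^{-n}\sum_{c\in G_n}\psi_i\big(L^n(u-c)\big),\qquad
\phi_n(\la)=\sum_{l=0}^{n-1}\sum_{i=1}^m\psi_{i,l}(\la_i).
\]
The function $\psi_{i,n}$ has no poles within distance $L^{-n}$ of $G_n$.

\begin{lema}\label{digits}
For every $(r,b)\in[-1,1]\times[-1,1]^m$ there is $\la\in\RR^m$ such that each $\la_i$ is within $L^{-n}$ of $G_n$ for all $n$, and
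\[
\phi_n(\la)\to r+b\cdot\la,\qquad\nabla\phi_n(\la)\to b .
\]
\end{lema}

\begin{proof}
We construct points $c^n\in G_n^m$ such that the cubes $c^n+L^{-n}[-1,1]^m$ are nested and the rescaled errors
\[
E_n(u)=(qL)^n\big(r+b\cdot\la-\phi_n(\la)\big),\qquad\la=c^n+L^{-n}u,\quad u\in[-1,1]^m,
\]
satisfy
\begin{equation}\label{inv}
|E_n(0)|\le K,\qquad|\partial_iE_n(0)|\le1,\qquad|\partial_i^2E_n|\le\eta\qquad(i=1,\dots,m).
\end{equation}
Since $E_n$ is a sum of functions of one variable, \eqref{inv} implies that $|\partial_iE_n-\partial_iE_n(0)|\le\eta$ and $|E_n-E_n(0)|\le2m$ on $[-1,1]^m$. For $n=0$ we have $\phi_0=0$, and we take $c^0=0$.

Given $c^n$, choose digits $d_i=(s_i,j_i)$ with
\[
|\partial_iE_n(0)-s_i|\le\frac1{2q},\qquad\Big|E_n(0)+K-\sum_{i=1}^mj_iJ^{i-1}\Big|\le1 .
\]
The second choice is possible because $E_n(0)+K\in[0,J^m]$. Put $c_i^{n+1}=c^n_i+L^{-n}u_{d_i}$. The new cube lies in the old one, and $c^{n+1}\in G_{n+1}^m$.

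The function $\Psi_i(u)=(qL)^n\psi_{i,n}(c_i^n+L^{-n}u)$ is the sum of $\psi_i(u)$ and some translates $\psi_i(u-4h)$, $h\in\mathbb Z\setminus\{0\}$. Note that $\sum_{h\neq0}(4|h|-1)^{-2}<1/2$. By Lemma \ref{runge}, $\Psi_i-\ell_{i,d_i}$ and its first two derivatives are at most $\eta$ in modulus on $I_{d_i}$. Moreover,
\[
E_{n+1}(u)=qL\Big(E_n(v)-\sum_i\Psi_i(v_i)\Big),\qquad v_i=u_{d_i}+\frac{u_i}L\in I_{d_i}.
\]
Using \eqref{param}, we obtain
\begin{align*}
|E_{n+1}(0)|&\le qL\,(1+2m+m\eta)\le K,\\
|\partial_iE_{n+1}(0)|&\le q\,\big(\tfrac1{2q}+2\eta\big)=1,\\
|\partial_i^2E_{n+1}|&\le 2\eta\,q/L\le\eta .
\end{align*}
This completes the induction.

At the common point $\la$ of the cubes, $|r+b\cdot\la-\phi_n(\la)|\le(K+2m)(qL)^{-n}$ and $|b_i-\partial_i\phi_n(\la)|\le2q^{-n}$.
\end{proof}

\begin{thm}\label{cube}
Let $k\geq3$ and $p>k/(k-2)$. There is a quadratic map $F:\ell^2\to\RR^k$, with $F(0)=0$ and diagonal Hessians in $\Sp_p$, such that
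\[
[-1,1]^k\subseteq\Sigma(F)\subseteq\CV(F).
\]
\end{thm}

\begin{proof}
Let $m=k-1$. By \eqref{param} we can choose $q$ so large that $L<(q/2)^p$.

Index the coordinates of $\ell^2$ by the tuples $\nu=(i,n,c,l)$, where $1\le i\le m$, $n\ge0$, $c\in G_n$, and $l$ labels a pole of $\psi_i$. There are $O(L^n)$ tuples of level $n$. Put
\[
z_\nu=c+L^{-n}\zeta_{il}\in[-4,4],\qquad W_\nu=(qL^2)^{-n}w_{il}.
\]
Thus $\psi_{i,n}(u)$ is the sum of $W_\nu/(u-z_\nu)$ over the tuples with the given $i$ and $n$. Set $\kappa_\nu=-(2/q)^n\sgn W_\nu$ and $\beta_\nu=|\kappa_\nu W_\nu|^{1/2}$, and define
\[
f(x)=-\sum_\nu\big(\kappa_\nu z_\nu x_\nu^2+2\beta_\nu x_\nu\big),\qquad
g_i(x)=\sum_{\nu=(i,\cdot,\cdot,\cdot)}\kappa_\nu x_\nu^2 .
\]
The sequence $(\beta_\nu)$ is square summable. The Hessians are diagonal, and they belong to $\Sp_p$ because $\sum_nL^n(2/q)^{np}<\infty$.

Given $(r,b)\in[-1,1]^k$, take $\la$ from Lemma \ref{digits} and put
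\[
x_\nu=\frac{\beta_\nu}{\kappa_\nu(\la_i-z_\nu)},\qquad\nu=(i,n,c,l).
\]
Fix $i,n,l$ and let $c$ vary. The numbers $L^n(\la_i-z_\nu)$ are $4$-separated and have modulus at least $1/2$. Hence the sum of $x_\nu^2=|W_\nu|/(|\kappa_\nu|(\la_i-z_\nu)^2)$ over level $n$ is $O(2^{-n})$, and $x\in\ell^2$.

The pair $(x,\la)$ is stationary, coordinate by coordinate. Since $\beta_\nu^2/\kappa_\nu=-W_\nu$, the coordinate $\nu$ contributes $W_\nu/(\la_i-z_\nu)$ to $f(x)+\la\cdot g(x)$, and $-W_\nu/(\la_i-z_\nu)^2$ to $g_i(x)$. Summing by levels,
\[
g(x)=\lim_n\nabla\phi_n(\la)=b,\qquad f(x)+\la\cdot g(x)=\lim_n\phi_n(\la)=r+b\cdot\la .
\]
Therefore $F(x)=(r,b)$.
\end{proof}

The main result of the paper now follows.

\begin{thm}\label{main}
Let $\HH$ be separable and infinite dimensional, and let $0<p<\infty$.
\begin{enumerate}[label=\roman*)]
\item All quadratic maps $\HH\to\RR^k$ have the Sard property if and only if $k\le2$. The same is true within the class of maps with compact Hessians.
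\item Let $k\geq3$. All quadratic maps $\HH\to\RR^k$ with commuting Hessians in $\Sp_p$ have the Sard property if and only if $p\le k/(k-2)$.
\item All quadratic maps $\HH\to\RR^k$ with Hessians in $\Sp_p$ have the Sard property for every $k$ if and only if $p\le1$.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency follows from Theorems \ref{two} and \ref{sufficient}, and necessity from Theorem \ref{cube}. For iii), note that $k/(k-1)>1$ and that $k/(k-2)\to1$ as $k\to\infty$.
\end{proof}

\section{Application: least squares problems with several constraints}\label{s6}

\begin{cor}
The following assertions hold for Problem \ref{pb}.
\begin{enumerate}[label=\roman*)]
\item Assume that $m\le2$, or that $V_i^\#V_i\in\Sp_{m/(m-1)}$ for all $i$. Then, for almost every $b$, all feasible points are regular and every local minimizer solves \eqref{normal}.
\item Assume that $m=1$, or that $V_i^\#V_i\in\Sp_{(m+1)/m}$ for all $i$. Then, for almost every $b$, the stationary values form a null set.
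\item There is a problem with $m=2$ whose stationary values contain $[-1,1]$ for every $b\in[-1,1]^2$.
\item There is a problem with $m=3$ which has a singular feasible point for every $b\in[-1,1]^3$. There is one with $m=4$ and all $z_i=0$ which has a singular feasible point for every $b\in\RR^4$.
\end{enumerate}
In iii) and iv) the operators $V_i^\#V_i$ can be taken compact.
\end{cor}

\begin{proof}
Item i) follows from Theorems \ref{two} and \ref{sufficient}, applied to the constraints, and the Lagrange multiplier rule. Item ii) follows from Theorem \ref{two}, Proposition \ref{general} and Fubini's theorem.

Let $F$ be the map of Theorem \ref{cube} for $k=3$, written in Krein space form as in Section \ref{s2}. Using its components as an objective and two constraints gives iii). Using them as three constraints gives the first part of iv).

For the second part, let $Q:\RR\oplus\ell^2\to\RR^4$ be the homogeneous quadratic map with Hessians $\wh A_0,\wh A_1,\wh A_2,\Pi_0$. If $M_{\la,\sigma}\wh x=0$, then every multiple $s\wh x$ is critical for $Q$, with value $s^2(F(x),1)$. So $\CV(Q)$ contains a cone with nonempty interior. Choose finitely many rotations $O_j$ such that the rotated cones cover $\RR^4$. Since $Q(0)=0$ and $DQ(0)=0$, every point of $\RR^4$ is a critical value of $(y_j)_j\mapsto\sum_jO_jQ(y_j)$.
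\end{proof}

In \cite{GMM}, solvability for all data forces the pencil to contain a positive definite operator, modulo the common nullspace. The preceding examples do not have this property. The last result shows that imposing it does not restore the Sard property. The proof is a second moment argument of the kind used for random measures in \cite{Kahane}.

\begin{prop}\label{spheres}
There is a quadratic function $f$ on $\ell^2\oplus\ell^2$ such that $\Sigma(F)$ has positive measure for $F(x,y)=(f(x,y),\|x\|^2,\|y\|^2)$.
\end{prop}

\begin{proof}
Let $\mathcal C$ be the middle third Cantor set, with its natural probability measure $\nu$. Put $\gamma=0.95$, $\zeta_1=4/9$ and $\zeta_2=5/9$. For each interval $I=c+3^{-n}[0,1]$ in the construction of $\mathcal C$, and for $l=1,2$, set
\[
z_{I,l}=c+3^{-n}\zeta_l,\qquad W_{I,l}=(\gamma/9)^nU_{I,l}.
\]
Here the $U_{I,l}$ are independent random variables with a common smooth density, compactly supported in $(0,1)$. Omitting the indices, define $f_1(x)=-\sum(zx^2+2\sqrt W\,x)$ on $\ell^2$.

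Let $\la\in\mathcal C$ and put $x=(\sqrt W/(\la-z))$. The poles of level $n$ are at distance at least $3^{-n-2}$ from $\mathcal C$ and from each other. So level $n$ contributes $O(\gamma^n)$ to $\|x\|^2$, uniformly in $\la$. The pair $(x,\la)$ is stationary for $(f_1,\|\cdot\|^2)$, with value
\[
\Gamma(\la)=\sum\frac{W}{(z-\la)^2}\,(z-2\la,\,1).
\]
The map $\Gamma$ is continuous on $\mathcal C$. Let $\mu_1$ be the image of $\nu$ under $\Gamma$.

Suppose that $\la=c+3^{-n}u$ and $\la'=c+3^{-n}u'$ lie in different outer thirds of $I$. In $(s,\xi)\cdot(\Gamma(\la)-\Gamma(\la'))$ the coefficient of $U_{I,l}$ is $\theta\cdot v_l$, where $\theta=\gamma^n(3^{-n}s,\ \xi-cs)$ and
\[
v_l=\frac{u-u'}{(\zeta_l-u)^2(\zeta_l-u')^2}\,\big(2uu'-\zeta_l(u+u'),\ 2\zeta_l-u-u'\big).
\]
Without their scalar factors, $v_1$ and $v_2$ have determinant $(\zeta_1-\zeta_2)(u-u')^2$. Since $|u-u'|\geq1/3$, the number $\max_l|\theta\cdot v_l|$ is at least a fixed positive multiple of $|\theta|$. By independence and smoothness of the density,
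\[
\big|\mathbb E\,e^{i(s,\xi)\cdot(\Gamma(\la)-\Gamma(\la'))}\big|\le C(1+|\theta|)^{-2}.
\]
The pairs $(\la,\la')$ which separate at level $n$ have $\nu\otimes\nu$ measure $2^{-n-1}$. Writing $\mathcal F$ for the Fourier transform, we get
\[
\Phi(s):=\int_\RR\mathbb E\,|\mathcal F\mu_1(s,\xi)|^2\,d\xi\le C'\sum_{n\geq0}\frac{(2\gamma)^{-n}}{1+(\gamma/3)^n|s|}.
\]
The $n$-th term has $L^2$ norm $O\big((3/(4\gamma^3))^{n/2}\big)$. As $4\gamma^3>3$, it follows that $\Phi\in L^2(\RR)$.

Let $(f_2,\mu_2)$ be an independent copy of $(f_1,\mu_1)$, and put $f(x,y)=f_1(x)+f_2(y)$. Let $\mu$ be the image of $\mu_1\otimes\mu_2$ under $((r_1,b_1),(r_2,b_2))\mapsto(r_1+r_2,b_1,b_2)$. It is a probability measure on a compact subset of $\Sigma(F)$, and
\[
\mathcal F\mu(s,\xi_1,\xi_2)=\mathcal F\mu_1(s,\xi_1)\,\mathcal F\mu_2(s,\xi_2).
\]
Hence $\mathbb E\int|\mathcal F\mu|^2=\int\Phi^2<\infty$. Almost surely $\mu$ has an $L^2$ density, and then $\Sigma(F)$ has positive measure.
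\end{proof}

\begin{obs}
Replace the objective in Proposition \ref{spheres} by $f+2\|x\|^2-2\|y\|^2$, and the constraints by $\|x\|^2-2\|y\|^2$ and $2\|x\|^2-\|y\|^2$. This changes $\Sigma(F)$ by a linear isomorphism, and the three Hessians become invertible and indefinite. Up to an additive constant, the result is an instance of Problem \ref{pb} with $T,V_1,V_2$ bijective, whose pencil $T^\#T+\la_1V_1^\#V_1+\la_2V_2^\#V_2$ contains a positive definite operator. By Fubini's theorem, its stationary values have positive measure for a set of levels $b$ of positive measure. By Theorem \ref{two}, this cannot happen with one constraint.
\end{obs}

\end{document}
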